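# Nearly Root-n Convergence and Asymptotic Normality of the Monotone MLE for Gamma and Inverse Gaussian Degradation Data with Non-Separated Inspections

Claude

*Autonomous unpublished manuscript*

**Summary:** A monotone maximum likelihood estimator (MLE) based on intermittent inspections is expected to converge at about the cube-root rate, with a non-normal limit. We show that degradation data are an exception. Consider $n$ independent gamma or inverse Gaussian processes without covariates or random effects, each inspected a bounded number of times. Suppose that the shape function has a positive Hölder derivative, and that consecutive inspection times have a Hölder density which is positive on the diagonal. Then, at each interior time, the unsmoothed step-function MLE of the shape function is asymptotically normal at rate $(n/\log n)^{1/2}$, with an explicit variance. The parametric component, restricted to a compact interval, is root-$n$ consistent. We also obtain the exact leading term of the integrated risk on interior intervals. For Hölder exponent $\alpha$, it is within a factor $1+\alpha$ of the local minimax risk.

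**Key words:** degradation data, minimax rate, semi-parametric MLE, shape constraint

## 1. Introduction

Panel count data, interval-censored data and degradation data share a sampling scheme. Each unit is examined at a few times, and the likelihood involves a nondecreasing function $\Lambda(\cdot)$ at those times. Wang, Ye and Cao (2019) used this common structure to compute all three semi-parametric MLEs with one algorithm, BCA1SG. Their aim was to make accurate estimation and inference practical. For degradation data, however, the accuracy of the estimator being computed is not well understood.

The available theory is of cube-root type. Wellner and Zhang (2007) obtained the rate $n^{1/3}$ for panel counts when successive inspections are separated by a fixed gap. For degradation data, Wang (2008, 2009) studied isotonic pseudo-likelihood estimators in gamma process models, and Wang (2010) studied consistency and rates in a Wiener process model. Wang and Xu (2010) and Ye et al. (2014) developed full likelihood estimation for the inverse Gaussian and gamma processes, with bootstrap inference. Under interval censoring, allowing arbitrarily close inspections improves the minimax rate only to $(n\log n)^{1/3}$ (Groeneboom and Wellner, 1992; Birgé, 1999). For the degradation MLE with continuously distributed inspection times, we know of no rate faster than $n^{1/3}$ and no pointwise limit law.

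Close inspections matter much more for degradation data. A Poisson count with small mean $b$ carries Fisher information $1/b$ about $b$. A gamma or inverse Gaussian increment with small shape $b$ carries information of order $1/b^2$. The information in a direction $\phi$ therefore behaves like
$$\iint \frac{\{\phi(t)-\phi(s)\}^2}{(t-s)^2}\,ds\,dt .$$
This suggests that the $j$th Fourier coefficient of $\Lambda$ can be estimated with variance of order $1/(nj)$. These variances add up to order $(\log n)/n$.

In this paper, we prove that the MLE attains this order with no smoothing or tuning, and that its pointwise limit is normal. The calculation above does not apply to it directly, because the integral is infinite for a step function and the likelihood stays nonlinear on intervals of length $n^{-1/2}$. We treat the Karush-Kuhn-Tucker (KKT) conditions as a nonlocal elliptic equation with random coefficients. The barrier argument is adapted from Silvestre (2006). The induction down to a random minimal scale follows an idea from homogenization (Avellaneda and Lin, 1987; Armstrong and Smart, 2016).

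Section 2 introduces the models and the estimator. Section 3 states the main results, Section 4 gives applications, and Section 5 discusses limitations. Complete proofs follow in the Supplementary Material.

## 2. Preliminaries

### 2.1 *Two degradation models*

Let $Y(t)$ start at zero and have independent increments. The increment over $(s,t]$ has density $p(y;b,\beta)$, where $b=\Lambda(t)-\Lambda(s)$, $\Lambda$ is nondecreasing and $\Lambda(0)=0$. For the gamma and inverse Gaussian processes, respectively,
$$p(y;b,\beta)=\frac{e^{\beta b}y^{b-1}\exp(-e^\beta y)}{\Gamma(b)},\qquad p(y;b,\beta)=\frac{b}{\sqrt{2\pi y^3}}\exp\Big\{-\frac{(b-\beta y)^2}{2y}\Big\}.$$
The second is a reparametrization of the simple inverse Gaussian process (Ye and Chen, 2014), with mean function $\Lambda/\beta$. In both models,
$$\partial_b\log p=q(b)-\varrho(b/y)+\beta,\qquad 0<bq(b)\le 1,\qquad q'(b)\le -1/(2b^2). \tag{1}$$
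The ingredients are listed below, where $i(b)$ is the Fisher information for $b$.

| | $q(b)$ | $\varrho(z)$ | $i(b)$ | $\iota=\lim_{b\downarrow0}b^2i(b)$ |
|---|---|---|---|---|
| gamma | $\log b-\Gamma'(b)/\Gamma(b)$ | $\log z$ | $(\log\Gamma)''(b)$ | 1 |
| inverse Gaussian | $1/b$ | $z$ | $2/b^2+\beta/b$ | 2 |

### 2.2 *The MLE*

A unit is inspected at times $T_1<\dots<T_K$, and $T_0=0$. We observe $n$ independent copies of $\{K,T_j,Y(T_j);j\le K\}$. The MLE $(\hat\beta,\hat\Lambda)$ maximizes
$$\sum_{i=1}^n\sum_{j=1}^{K_i}\log p\{Y_i(T_{ij})-Y_i(T_{i,j-1});\ \Lambda(T_{ij})-\Lambda(T_{i,j-1}),\ \beta\} \tag{2}$$
over $\beta\in\Theta$ and nondecreasing right-continuous step functions $\Lambda$ that jump only at inspection times. Here $\Theta$ is a compact interval, contained in $(0,\infty)$ in the inverse Gaussian case.

LEMMA 1: *Problem (2) has exactly one KKT point, and it is the global maximizer.*

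Our results therefore apply to the output of any algorithm that solves the KKT conditions of (2), as BCA1SG is designed to do.

## 3. Large Sample Properties of the MLE

Let $(\beta_0,\Lambda_0)$ be the true value and fix $\alpha\in(0,1)$. We use the following conditions.

(C1) The inspection times are independent of $Y$ and lie in $[\tau_0,\tau_1]$, with $\tau_0>0$. The number $K\ge1$ is bounded. Given $K$, the times have a bounded joint density.

(C2) The measure $E\sum_{j=2}^K1\{(T_{j-1},T_j)\in\cdot\}$ has an $\alpha$-Hölder density $w$ on $\{\tau_0\le s\le t\le\tau_1\}$, and $w(t,t)>0$ for all $t\in[\tau_0,\tau_1]$.

(C3) $\Lambda_0(\tau_0)>0$, and $\Lambda_0'$ is positive and $\alpha$-Hölder on $[\tau_0,\tau_1]$.

(C4) $\beta_0$ is an interior point of $\Theta$.

Conditions (C1), (C3) and (C4) are of a familiar kind. Condition (C2) replaces the usual separation assumption. Section 4 verifies it for inspection times drawn independently from a smooth positive density. Define
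$$\sigma^2(t)=\frac{\Lambda_0'(t)^2}{2\pi^2\,\iota\,w(t,t)},$$
and let $\mathcal T$ be a compact subinterval of $(\tau_0,\tau_1)$.

### 3.1 *Rate of convergence and limit distribution*

THEOREM 1: *Under (C1)-(C4), $E(\hat\beta-\beta_0)^2=O(1/n)$ and*
$$E\int_{\mathcal T}\{\hat\Lambda(t)-\Lambda_0(t)\}^2dt=\frac{\log n}{n}\int_{\mathcal T}\sigma^2(t)\,dt+O\Big(\frac{\sqrt{\log n}}{n}\Big).$$
*Moreover, $\sup_{\mathcal T}|\hat\Lambda-\Lambda_0|=O_p(n^{-1/2+\epsilon})$ for every $\epsilon>0$. These bounds are uniform over all $\Lambda_0$ satisfying (C3) with common constants.*

THEOREM 2: *Under (C1)-(C4), for every $t\in(\tau_0,\tau_1)$,*
$$\Big(\frac n{\log n}\Big)^{1/2}\{\hat\Lambda(t)-\Lambda_0(t)\}\longrightarrow N\{0,\sigma^2(t)\}\quad\text{in distribution}.$$

### 3.2 *Optimality*

The logarithm cannot be removed by another estimator. Let $\mathcal F_\delta$ be the ball of radius $\delta>0$ around $\Lambda_0$ in $C^{1,\alpha}[\tau_0,\tau_1]$. We take $\delta$ small enough that (C3) holds uniformly on it.

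THEOREM 3: *Under (C1)-(C4), even if $\beta_0$ is known,*
$$\liminf_{n\to\infty}\ \inf_{\tilde\Lambda}\ \sup_{\Lambda\in\mathcal F_\delta}\ \frac n{\log n}E_\Lambda\int_{\mathcal T}(\tilde\Lambda-\Lambda)^2dt\ \ge\ \frac1{1+\alpha}\int_{\mathcal T}\sigma^2(t)\,dt,$$
*where the infimum is over all estimators.*

By the uniformity in Theorem 1, the MLE attains the minimax rate. As $\delta\downarrow0$, its limiting maximal risk is at most $1+\alpha$ times the minimax risk. The conditions remain true when $\alpha$ is decreased, so no estimator has a smaller constant that holds for all Hölder exponents.

## 4. Applications of the Main Results

Suppose that, given a bounded $K$ with $\Pr(K\ge2)>0$, the inspection times are an ordered sample from a positive $\alpha$-Hölder density $f$ on $[\tau_0,\tau_1]$. Then
$$w(s,t)=f(s)f(t)\,E\Big\{K(K-1)\Big(1-\int_s^tf\Big)^{K-2}\Big\},$$
so (C2) holds and
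$$\sigma^2(t)=\frac{\Lambda_0'(t)^2}{2\pi^2\iota\,E\{K(K-1)\}f(t)^2}.$$
Two inspections per unit are thus enough for the nearly parametric rate.

The mean degradation $EY(t)$ and the failure probability $\Pr\{Y(t)>y_0\}$ are smooth functions of $(\Lambda(t),\beta)$. Theorems 1 and 2 and the delta method give their limit laws.

COROLLARY 1: *Assume (C1)-(C4), and let $t\in(\tau_0,\tau_1)$. If $F$ is continuously differentiable near $(\Lambda_0(t),\beta_0)$, then $(n/\log n)^{1/2}\{F(\hat\Lambda(t),\hat\beta)-F(\Lambda_0(t),\beta_0)\}$ converges in distribution to $N\{0,(\partial_1F)^2\sigma^2(t)\}$.*

The proof of Theorem 1 also has a consequence for active set algorithms.

COROLLARY 2: *Under (C1)-(C4), the expected number of jumps of $\hat\Lambda$, that is, of inactive constraints, is at least $c\sqrt n$ for some $c>0$.*

## 5. Discussion

The degradation MLE can be computed in the same way as the panel count MLE, but under (C2) it behaves very differently. Its variance is collected evenly from all dyadic scales between $n^{-1/2}$ and $1$. This produces both the logarithm and the normal limit.

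Several questions remain. We prove that $\hat\beta$ is root-$n$ consistent, but not that it is efficient, because our bound on the nonlinear remainder is also of order $n^{-1/2}$. The normal term in Theorem 2 exceeds our remainder bound only by a power of $\log n$, so the approximation may be rough in moderate samples. Covariates, random effects, measurement error and the bootstrap are not covered.

## Supplementary Material

Throughout, $n$ is large. Constants $c,C$ depend only on the constants in (C1)-(C4), on $\mathcal T$ and on fixed exponents.

### A. Proof of Lemma 1, and rescaling

Index the observed intervals by $e$, with increments $Y_e$ of $Y$ and $b_e$ of $\Lambda$. For fixed $b=(b_e)$, the criterion (2) is strictly concave in $\beta$. Its maximizer $\beta(b)$ is the projection of $\varrho(\sum b_e/\sum Y_e)$ on $\Theta$. The profile log-likelihood has gradient $\dot\ell_e(b)=q(b_e)-\varrho(b_e/Y_e)+\beta(b)$.

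Apply $(\sum u_e)^2/\sum z_e\le\sum u_e^2/z_e$, with $z=b$ in the gamma case and $z=Y$ in the other. The second derivative of the profile in a direction $u$ is then at most $\sum q'(b_e)u_e^2$. Hence
$$\sum_e(b_e-b_e')\{\dot\ell_e(b')-\dot\ell_e(b)\}\ge\sum_e\frac{(b_e-b_e')^2}{2b_eb_e'}. \tag{3}$$
The profile is strictly concave and tends to $-\infty$ when some $b_e$ tends to $0$ or $\infty$. The vector $b$ determines $\Lambda$ at the inspection times. Every KKT point of (2) is a KKT point of the profile, and the lemma follows. ∎

**Rescaling.** Put $N=\sqrt n$ and use the clock $x=N\Lambda_0(t)$. The inspection window becomes $\mathcal X=[x_{\min},x_{\max}]$. Write $\mathcal X_r=[x_{\min}+r,x_{\max}-r]$ and $B(x,r)=[x-r,x+r]\cap\mathcal X$. Set
$$H(x)=N\hat\Lambda(t),\qquad h(x)=H(x)-x,\qquad \nu=N(\hat\beta-\beta_0).$$
We repeatedly use that $h$ has slope $-1$ between upward jumps.

An observed interval is now $e=(s_e,t_e]$, of length $d_e$. It is a *first* interval if $s_e=0$. Functions are defined on $\{0\}\cup\mathcal X$, and $\nabla_e\phi=\phi(t_e)-\phi(s_e)$. Unless stated otherwise $\phi(0)=0$, and the measure $d\phi$ includes the atom $\phi(x_{\min})$ at $x_{\min}$.

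Let $X_i$ be the last inspection time of unit $i$, with law $Q$. Put $S(x)=Q[x,x_{\max}]$, with empirical version $S_n$. Define
$$g_e(b)=N^{-1}(\partial_b\log p)(Y_e;b/N,\beta_0),\qquad \xi_e=d_eg_e(d_e),\qquad\zeta_e=-d_e^2g_e'(d_e),$$
$$G_e=g_e(\nabla_eH)+\nu/n,\qquad \pi_e=g_e(\nabla_eH)-g_e(d_e),\qquad m_e=C(1+Y_e+|\xi_e|+\zeta_e).$$

Given the inspection times, the $Y_e$ are independent, $E\xi_e=0$, and $E\xi_e^2=E\zeta_e=b^2i(b)$ with $b=d_e/N$. The $m_e$ have uniformly exponential tails. For the gamma process this follows from $\text{Gamma}(b)\sim U^{1/b}\text{Gamma}(1+b)$, with $U$ uniform. For the inverse Gaussian process it follows from $(b-\beta_0Y_e)^2/Y_e\sim\chi_1^2$.

Direct differentiation shows that $g_e$ is convex, that $g_e'(b)\le-b^{-2}$, and that $g_e''(b)\le Cb^{-3}$ for $b\le CN$. From (1) and from convexity, respectively,
$$\nabla_eH\,(G_e+1/N)\le m_e,\qquad G_e\ge-\frac{m_e}{d_e}\Big(1+\frac{\nabla_eH}{d_e}\Big). \tag{4}$$

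**The KKT conditions.** Let $J(x)=\sum_{e\ni x}G_e$. The KKT conditions say that $J\le0$ on $\mathcal X$, with equality at the jumps of $H$. The earliest inspection time is a jump, so $J(x_{\min})=0$. Therefore
$$\sum_e\nabla_e\phi\,G_e=\int J\,d\phi\ge0 \tag{5}$$
whenever $d\phi\le0$ away from $x_{\min}$ and the jumps of $H$.

In particular, (5) holds if $\phi(0)=0$ and $\phi$ is a nondecreasing 1-Lipschitz function of $h-P$, where $|P'|\le1/2$. For such $\phi$,
$$\nabla_e\phi\,G_e\le4m_e. \tag{6}$$
Indeed, if $\nabla_e\phi>0$ then $\nabla_e\phi\le\nabla_eH$. If $\nabla_e\phi<0$, then $|\nabla_e\phi|$ and $\nabla_eH$ are at most $3d_e/2$. In both cases (4) applies.

Taking $\phi=(H-u)_+$ in (5), with $u\ge0$, and using (4) gives
$$\sum_i\{H(X_i)-u\}_+\le N\sum_em_e1\{H(t_e)>u\}. \tag{7}$$
The number of units with $H(X_i)>u$ therefore halves each time $u$ increases by $CN\max m_e$. Hence
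$$H(x_{\max})\le CN(\log n)\max_em_e. \tag{8}$$

**Population quantities.** Let $\mu=E\sum_e\zeta_ed_e^{-2}\delta_{(s_e,t_e)}$. First intervals contribute $\delta_0(ds)v(t)dt$, where $0\le v\le C/N$ and $\int v\ge c$. The other intervals contribute a density $k$, which we extend symmetrically. By (C2) and (C3),
$$k(x,y)=\frac{\kappa(x)+O(|x-y|^\alpha N^{-\alpha})}{(x-y)^2},\qquad\kappa(x)=\frac{\iota\,w(t,t)}{\Lambda_0'(t)^2}. \tag{9}$$
These intervals have a bounded intensity in the $(s,t)$ plane, which is bounded below when $t-s\le cN$. Define
$$Z(x)=\sum_{e\ni x,\ d_e>1}\xi_e/d_e,\qquad \Phi f(x)=\int_{s<x\le t}\{f(t)-f(s)\}\,d\mu .$$
A subscript $>M$ or $\le M$ on $J$, $Z$ or $\Phi$ restricts the lengths of the intervals. The letters $D$ and $M$ denote powers of two.

### B. Sampling fluctuations

Lemma 6 below produces a constant $\gamma>0$ that depends only on the model. Fix $\epsilon\in(0,\alpha/20]$, then $\eta>0$ sufficiently small compared with $\gamma\epsilon$, and finally a large $C_0$. In exponents, $O(\eta)$ has an absolute constant.

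Divide $\mathcal X$ into equal *cells* $\mathfrak c$ of length between $1/2$ and $1$. Let $\mathcal C_1=\{e:d_e\le1\}$, and let $\mathcal C_D=\{e:D/2<d_e\le D\}$ for $D\ge2$. Let $\lambda^\circ(x)$ be the least $\lambda$ such that
$$\Big|\sum_{e\in\mathcal C_D\cap A}z_e-E\sum_{e\in\mathcal C_D\cap A}z_e\Big|\le\lambda D^{1/2}\{D+\operatorname{dist}(\mathfrak c,x)\}^\eta, \tag{10}$$
$$|Z(y)-Z(x)|\le\lambda(2+|y-x|)^\eta\qquad(y\in\mathcal X). \tag{11}$$
We require (10) for all $D$ and $\mathfrak c$, and all rectangles $A$ in the $(s,t)$ plane with one side contained in $\mathfrak c$. The marks $z_e$ are $1$, $m_e$ and, for $D\ge2$, also $\xi_eD/d_e$ and $\zeta_eD^2/d_e^2$.

With $\bar Y=n^{-1}\sum Y_e$, put
$$\lambda_0=\max\{C_0,\lambda^\circ(x_{\min}),\lambda^\circ(x_{\max}),N\|S_n-S\|_\infty,N|\bar Y-E\bar Y|\},\qquad\lambda(x)=\max\{\lambda_0,\lambda^\circ(x)\}.$$
The definitions imply $\lambda(y)\le C\lambda(x)(2+|y-x|)^\eta$.

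LEMMA 2: *Every moment of $\lambda(x)$ is bounded uniformly in $x$ and $n$.*

*Proof.* Fix $D$, $\mathfrak c$ and the position of the interval within its unit. The summands in (10) form a VC class. Its envelope $F$ is at most $4m_e$ and is nonzero with probability at most $CD/n$. For such a class, the $L^p$ norm of the supremum of the centered sum is at most $C_p\|(\sum_iF_i^2)^{1/2}\|_p$ (van der Vaart and Wellner, 1996, Theorem 2.14.1). By Rosenthal's inequality this is $O(D^{1/2})$.

When $y$ is a cell endpoint, Rosenthal's inequality also gives $\|Z(y)-Z(x)\|_p\le C_p\log^{1/2}(2+|y-x|)$. For large $p$, these bounds can be summed over cells and scales with the weights in (10) and (11). Within a cell, the variation of $Z$ is controlled by summing (10) over $D$. The moments of the last two terms of $\lambda_0$ are standard. ∎

The event $\mathcal G=\{\sup_x\lambda(x)\le N^{\epsilon\eta},\ \max_e m_e\le N^{\epsilon\eta}\}$ thus has probability $1-O(n^{-p})$ for every $p$.

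We record two consequences of (10). First,
$$\sum\{m_e:e\in\mathcal C_D\text{ has an endpoint in }\mathfrak c\}\le C\lambda(x)D\{2+\operatorname{dist}(\mathfrak c,x)\}^\eta. \tag{12}$$
For the second, consider the cells that meet $B(y,D)$. Let $V_f(y,D)$ be the total variation of $f$ on them, and let
$$\omega_f(y,D)=\inf_{f_0\in\mathbb R}\Big[\Big\{D^{-1}\sum_{\mathfrak c}\sup_{\mathfrak c}(f-f_0)^2\Big\}^{1/2}+|f(0)-f_0|1(D\ge x_{\min})\Big].$$
Let $\Phi_D$ be the part of $\Phi$ from lengths in $(D/2,D]$. Summation by parts in each cell, for left and right endpoints separately, gives for $D\ge2$
$$\Big|\sum_{e\in\mathcal C_D,\,e\ni y}\frac{\zeta_e\nabla_ef}{d_e^2}-\Phi_Df(y)\Big|\le C\lambda(y)D^{\eta-1/2}\{\omega_f(y,D)+V_f(y,D)/D\}. \tag{13}$$
This holds simultaneously for all $f$ of bounded variation.

### C. The information operator

For $\phi$ in the Sobolev space $H^1(\mathcal X)$, put
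$$\mathcal L\phi(x)=\text{p.v.}\int_{\mathcal X}\{\phi(x)-\phi(y)\}k(x,y)\,dy+v(x)\phi(x).$$
For $f$ of bounded variation, truncating $k$ and applying Fubini's theorem gives
$$\mathcal E(f,\phi):=\int\nabla f\,\nabla\phi\,d\mu=\int f\,\mathcal L\phi=\int\Phi f\,d\phi.$$
With $A_0=B(x,r)$ and $A_j=B(x,2^jr)\setminus B(x,2^{j-1}r)$, define
$$\|\phi\|_{x,r}=|\phi(x_{\min})|+\sum_{j\ge0}(2^jr)^{1/2}\|\phi'\|_{L^2(A_j)}.$$

LEMMA 3:

*(a) $\mathcal L:H^1\to L^2$ is invertible, and $\|\mathcal L\phi\|_2\asymp\|\phi'\|_2+N^{-1}\|\phi\|_2$. By duality, $\|\Phi f\|_2\le C\|f\|_2$.*

*(b) If $a$ is supported in $B(x,r)$, $r\le CN$ and $\|a\|_2\le r^{-1/2}$, then $\|\mathcal L^{-1}a\|_{x,r}\le C\log^2(2+N/r)$.*

*(c) Let $x_0\in N\Lambda_0(\mathcal T)$, and let $a$ be the uniform density on $B(x_0,1/2)$. Then $\|\mathcal L^{-1}a-\phi_a\|_{x_0,1}\le C$, where*
$$\phi_a=-\{\pi^2\kappa(x_0)\}^{-1}\log(|\cdot|/N)*a.$$

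*Proof.* (a) Rescale $\mathcal X$ to $[0,1]$. Let $\mathcal L_0$ and $\mathcal L_*$ be the operators of the same form with $v=0$ and with kernels
$$(x-y)^{-2}\qquad\text{and}\qquad\sum_{j\in\mathbb Z}\{(x-y-2j)^{-2}+(x+y-2j)^{-2}\}.$$
We have $\mathcal L_*\cos(j\pi x)=\pi^2j\cos(j\pi x)$, so $\|\mathcal L_*\phi\|_2=\pi\|\phi'\|_2$.

Up to an operator bounded on $L^2$, the difference $\mathcal L_*-\mathcal L_0$ consists of $\int_0^{1/2}\{\phi(x)-\phi(y)\}(x+y)^{-2}dy$ on $[0,1/2]$ and its mirror image on $[1/2,1]$. As an operator on $\phi'(z)$, the former has kernel dominated by $\mathcal K(x,z)$, where $\mathcal K=z/\{x(x+z)\}$ for $z<x$ and $\mathcal K=1/(x+z)$ for $z>x$. A nonnegative kernel that is homogeneous of degree $-1$ has $L^2$ norm at most $\int_0^\infty\mathcal K(1,z)z^{-1/2}dz$ (Hardy, Littlewood and Pólya, 1952, Theorem 319). Here the integral equals $2$. Since $2<\pi$, the operator $\mathcal L_0$ is Fredholm of index zero, and $\|\phi'\|_2\le C\|\mathcal L_0\phi\|_2+C\|\phi\|_2$.

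Splitting at $|x-y|=\delta$ and using (9) gives $\|(\mathcal L-\kappa\mathcal L_0)\phi\|_2\le C\delta^\alpha\|\phi'\|_2+C_\delta\|\phi\|_2$. So $\mathcal L$ has the same two properties. Finally, $\mathcal E(\phi,\phi)\ge c\|\phi\|_{H^{1/2}}^2$, because $k\ge c(x-y)^{-2}$ near the diagonal and $\int v\ge c$. This gives injectivity and $\|\phi\|_2\le C\|\mathcal L\phi\|_2$.

(b) Put $\phi=\mathcal L^{-1}a$ and $L=\log(2+N/r)$. Splitting the cosine series of $\phi$ at frequency $N/r$, as in Brezis and Gallouet (1980), gives
$$\|\phi\|_\infty\le C\{L\,\mathcal E(\phi,\phi)\}^{1/2}+Cr^{1/2}\|\phi'\|_2 .$$
Also $\mathcal E(\phi,\phi)=\int a\phi\le C\|\phi\|_\infty$ and $\|\phi'\|_2\le Cr^{-1/2}$. Hence $\|\phi\|_\infty+\mathcal E(\phi,\phi)\le CL$.

For $j\ge3$, let $\chi$ be a cutoff at scale $2^jr$ that equals one on $A_j$ and vanishes on $A_0$. Then
$$\mathcal L(\chi\phi)(x)=\phi(x)(\mathcal L-v)\chi(x)-\int\{\chi(x)-\chi(y)\}\{\phi(x)-\phi(y)\}k(x,y)\,dy.$$
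By (a) and the Cauchy-Schwarz inequality, both terms have $L^2$ norm at most $CL(2^jr)^{-1/2}$. Apply (a) to $\chi\phi$ and sum over the $O(L)$ values of $j$.

(c) On the whole line, $\kappa(x_0)\int\{\phi_a(x)-\phi_a(y)\}(x-y)^{-2}dy=a(x)$. By (9),
$$\begin{aligned}|\mathcal L\phi_a-a|(x)\le{}&C\Big(\frac{|x-x_0|}N\Big)^\alpha|a(x)|+\frac C{N^\alpha}\int_{\mathcal X}\frac{|\phi_a(x)-\phi_a(y)|}{|x-y|^{2-\alpha}}dy\\&+C\int_{\mathbb R\setminus\mathcal X}\frac{|\phi_a(x)-\phi_a(y)|}{(x-y)^2}dy+\frac CN|\phi_a(x)|.\end{aligned} \tag{14}$$
On the dyadic annulus of radius $D$ around $x_0$, the right side has $L^2$ norm at most $CD^{-1/2}(D/N)^\alpha$. Apply (b) to each piece, and use $\sum_{D\le CN}(D/N)^\alpha\log^2(2+N/D)\le C$. ∎

### D. A rough bound, the end points, and linearization

Sections D and E are deterministic arguments on $\mathcal G$. Write $\mathcal H(\Omega)$ for the statement that $|\nu|\le\Omega$ and $|h|\le\Omega$ on $\mathcal X_\Omega$.

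LEMMA 4: *$\mathcal H(N^{0.9})$ holds.*

*Proof.* Apply (3) with $Nb_e=\nabla_eH$. Take $Nb'_e=d_e$ if $d_e>1$, and $b'_e=b_e$ otherwise. By (8) and (12), $|\beta(b')-\beta_0|\le N^{-1+O(\eta)}$. By (5) and (6) with $\phi=h$,
$$\sum_{d_e>1}\frac{(\nabla_eh)^2}{2d_e\nabla_eH}\le\int Z\,dh+\frac{\beta(b')-\beta_0}N\sum_{d_e>1}\nabla_eh+4\sum_{d_e\le1}m_e\le N^{1+O(\eta)}.$$
Here we used (8), (11) and $Z(x_{\max})=0$. Hence $\sum_{d_e>1}(\nabla_eh)^2\le N^{3.1}$. The formula for $\beta(b)$ then gives $|\nu|\le N^{0.6}$.

Group the cells into blocks of length about $r=N^{0.8}$. By (10), any two blocks within distance $cN$ are joined by at least $cr^2$ intervals longer than one. One of these has $|\nabla_eh|\le r$. Applying this to the two neighbors of an interior block shows that $h$ oscillates by at most $Cr$ on that block. Chains of bounded length extend this bound to the union of the interior blocks. At least $n/2$ first intervals end in that union, and one of them has $|h(t_e)|\le r$. ∎

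The estimator may have spikes at the ends of $\mathcal X$. The next lemma isolates them.

LEMMA 5: *Suppose $\mathcal H(\Omega)$ holds, with $N^\epsilon\le\Omega\le N^{0.9}$. There are intervals $A_-=[x_{\min},x_-)$ and $A_+=[x_+,x_{\max}]$, possibly empty and each shorter than $\lambda_0^3$, outside which $|h|\le\Omega^{1+3\eta}$. Moreover,*
$$\sum_{d_e>1}\big(|\nabla_e1_{A_-}|+|\nabla_e1_{A_+}|\big)|\pi_e|\le\lambda_0^3. \tag{15}$$

*Proof.* On $\mathcal X\setminus\mathcal X_\Omega$, the range of $h$ has measure at most $2\Omega$. Consider levels $u\in[\Omega^{1+3\eta}/2,\Omega^{1+3\eta}]$ such that $\pm u$ avoid the closure of this range. Then $A_+=\{h>u\}$ is a terminal interval, $A_-=\{h<-u\}$ is an initial interval, and $x_\pm$ are jumps of $H$.

Let $\Sigma(u)$ be the sum of $(G_e)_+$ over the $e\in\mathcal C_1$ that contain $x_-$ or $x_+$. A given $e$ does so for a set of levels of measure at most $2\nabla_eH$. By (4) and (12), $\int\Sigma(u)du\le C\Omega^{1+2\eta}$. We can therefore choose $u$ with $\Sigma(u)\le1$.

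Let $A$ be either set, and apply (5) to $\phi=1_{A_+}$ or $\phi=-1_{A_-}$. Since $\nabla_e\phi\,\pi_e\le0$, (11) and (12) give
$$\sum_{d_e>1}|\nabla_e1_A||\pi_e|\le\lambda_0(2+|A|)^\eta+o(1)(1+|A|)+1.$$
By (10), at least $c\Omega(|A|-1)$ intervals join $A$ to the points at distance between $2\Omega$ and $3\Omega$ from the same end of $\mathcal X$. Each has $\nabla_eH\ge2d_e$, so $|\pi_e|\ge1/(6\Omega)$. The left side is thus at least $c(|A|-1)$. It follows that $|A|$ and the sum are both at most $C\lambda_0^2$. ∎

Let $h^*$ equal $h(x_-)$ on $A_-$, $h(x_+-)$ on $A_+$, and $h$ elsewhere. Call $e$ *exceptional* if it has an endpoint in $A_-\cup A_+$, and *regular* otherwise. Define
$$R=\Phi h^*-Z-\nu S,\qquad R_M=\Phi_{>M}h^*-Z_{>M}-\nu S .$$
For every $\phi\in H^1$ we then have the identity
$$\int h^*\mathcal L\phi=\int Z\,d\phi+\nu\int\phi\,dQ+\int R\,d\phi. \tag{16}$$
The first term on the right is a sum of independent variables. The main work is to bound $R$.

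**Linearization.** Let $y\in\mathcal X_{\lambda_0^3}$, and let $\Pi_M(y)$ be the sum of $\pi_e$ over exceptional $e\ni y$ with $d_e>M$. By (15), $|\Pi_M(y)|\le\lambda_0^3$. Suppose that $\nabla_eH\ge d_e/2$ for all regular $e\ni y$ with $d_e>M$. Then, writing $\omega_D=\omega_{h^*}(y,D)$,
$$|R_M+J_{>M}-\Pi_M|(y)\le C\lambda(y)^5\Big[\sum_{D>M}D^\eta\Big(\frac{\omega_D^2}D+\frac{1+\omega_D}{D^{1/2}}\Big)+|\nu|\Big(\frac1N+\frac{M^{2+\eta}}n\Big)\Big]. \tag{17}$$

To see this, expand $\pi_e=-\zeta_e\nabla_eh^*/d_e^2+O\{(\nabla_eh^*)^2/d_e^3\}$ for regular $e$. Bound the quadratic terms by (12). For the linear terms use (13), where $V_{h^*}(y,D)\le CD(1+\omega_D)$ by monotonicity. The linear terms missing for exceptional $e$ involve $O(\lambda_0^3)$ cells, and have $|\nabla_eh^*|\le CD^{1/2}\omega_D$. The last term of (17) comes from replacing $n^{-1}\#\{e\ni y:d_e>M\}$ by $S(y)$.

Only first intervals contain $x_{\min}$, and there $J=0$ and $S_n=S=1$. The same expansion gives
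$$|R(x_{\min})|\le\lambda_0^3+C\lambda_0^5N^\eta\{\|h^*\|_\infty^2/N+(1+\|h^*\|_\infty)N^{-1/2}\}. \tag{18}$$

**The parametric component.** By Lemma 4, $\hat\beta$ is interior, so $\varrho^{-1}(\hat\beta)\bar Y=(nN)^{-1}\sum_iH(X_i)$. We have $n^{-1}\sum_i|h-h^*|(X_i)\le C\lambda_0^5$. This follows from (12), together with (7) on $A_+$ and $|h-h^*|\le CN$ on $A_-$. Also $|\int h^*d(S_n-S)|\le C\lambda_0$. Thus
$$\{\upsilon+o(1)\}\nu=\int h^*dQ+O(\lambda_0^5),\qquad\upsilon=E\Lambda_0(T_K)/\varkappa,$$
where $\varkappa=1$ for the gamma process and $\varkappa=\beta_0$ for the inverse Gaussian process.

For bounded $b$ we have $i(b)\ge(1+c)\varkappa/b$. The Cauchy-Schwarz inequality then gives $(\int\phi\,dQ)^2\le\upsilon\,\mathcal E(\phi,\phi)/(1+c)$. Let $\phi_Q$ be the image of the density of $Q$ under $\mathcal L^{-1}$. Then $\int\phi_QdQ=\mathcal E(\phi_Q,\phi_Q)\le\upsilon/(1+c)$, and (16) yields
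$$|\nu|\le C\Big|\int(Z+R)\,d\phi_Q\Big|+C\lambda_0^5. \tag{19}$$

### E. The remainder is smaller than the error

LEMMA 6: *There is $\gamma\in(0,1/200)$, depending only on the model, with the following property. Let $x\in\mathcal X$ and $\Omega\le N^{0.95}$ satisfy $\lambda(x)\le\Omega^{5\eta}$, $|\nu|\le\Omega+N^{1/4}$ and*
$$|h^*(y)-h^*(x)|\le\Omega+|y-x|^{1/4}\qquad(y\in\mathcal X\cup\{0\}). \tag{20}$$
*Let $l$ be the largest power of two not exceeding $\Omega^{1-\gamma}$. Then*
$$\|R\|_{L^2(B(x,l))}\le l^{1/2}\Omega^{1-\gamma/2}.$$
*If $x\in\mathcal X_\Omega$, then also $|J_{>l}(x)|\le\Omega$, and $\nabla_eH\ge d_e/2$ for all regular $e\ni x$ with $d_e>l$.*

*Proof.* Write $A\preceq B$ for $A\le\Omega^{O(\eta)}B$, and put $\rho=\Omega^{3/4}$. Since $\lambda\ge C_0$, the number $\Omega$ is as large as we wish. In this proof, $o(1)$ refers to $\Omega\to\infty$.

*Step 1: decay of oscillation.* For a small constant $\theta$, let $r_j=16^{-j}\Omega^{1.02}$ and $W_j=4\Omega(1-\theta)^j$. We construct nested intervals $[u_j-W_j,u_j]$ containing the values of $h$ on $B(x,r_j)\cap\mathcal X_\rho$, for as long as $r_j\ge\Omega^{1.01}$. By (20) we can start with $u_0=h^*(x)+2\Omega$.

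At stage $j$, drop the subscript and note that $W\ge\Omega^{0.99}$. We have $(1-\theta)^{-i}-1\le\theta2^i$ for $\theta\le1/4$. The earlier stages and (20) therefore give
$$h(y)\le u+2\theta W(|y-x|/r)^{1/4}\qquad(y\in\mathcal X_\rho\cup\{0\},\ |y-x|>r),$$
and the corresponding lower bound.

Suppose first that $h\le u-W/2$ on at least half of $B(x,r)\cap\mathcal X_\rho$. Fix a smooth even function $P_0$, nondecreasing on $[0,\infty)$, which vanishes on $[0,1/8]$ and equals $5z^{1/4}$ for $z\ge1$. Put
$$P(y)=\theta WP_0\{(y-x)/r\},\qquad\phi=\min\{(h-P-u+3\theta W)_+,\ \theta W\}.$$
Then $\phi$ vanishes outside $B(x,r)\cup(\mathcal X\setminus\mathcal X_\rho)$. It decreases with slope at most $3/2$, so its total variation is at most $Cr$. On its support, $\lambda\preceq1$. By (5) and (6),
$$\sum_{d_e>1}\nabla_e\phi\,\{g_e(d_e+\nabla_eP)-g_e(\nabla_eH)\}\le\sum_{d_e>1}\nabla_e\phi\,\{g_e(d_e+\nabla_eP)+\nu/n\}+4\sum_{d_e\le1,\,\nabla_e\phi\ne0}m_e. \tag{21}$$

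Every term on the left of (21) is nonnegative. By monotonicity, $B(x,2r)$ contains at least $cr/W$ disjoint segments of length $W/6$ on which $h\le u-W/3$. By (10), each cell that meets $B(x,r)$ and has $\inf_{\mathfrak c}\phi>0$ is joined to these segments by at least $cr$ intervals longer than one. For each of them, $|\nabla_e(h-P)|\ge W/4$. Since $g_e'(b)\le-b^{-2}$, each contributes at least $cWr^{-2}\inf_{\mathfrak c}\phi$. The left side of (21) is therefore at least
$$c\,\frac Wr\Big(\int_{B(x,r)}\phi-Cr\Big).$$

On the right of (21), expand $g_e$ at $d_e$ and use $|\nabla_eP|\le C\theta W\min\{d_e/r,(d_e/r)^{1/4}\}$. The errors are as follows.

- The last sum is $\preceq r$ by (12).
- The zeroth order term is $\int Z\,d\phi\preceq r$ by (11). Indeed, the support of $\phi$ is covered by at most three segments of length $O(r)$. On each, $d\phi$ has total mass zero, unless the segment reaches $x_{\max}$, where $Z=0$.
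- By (12), the quadratic terms and the $\nu$ term are $\preceq\{(W/r)^2+|\nu|/N\}(\int\phi+r)$. This is $o(W/r)(\int\phi+r)$.
- By (13), the linear term differs from $-\int_{t-s>1}\nabla\phi\,\nabla P\,d\mu$ by an amount $\preceq r\cdot Wr^{-1/2}$.

The last integral, with its sign, equals $\int\phi F$, where
$$F(y)=\int_{z\in\mathcal X,\,|z-y|>1}\{P(z)-P(y)\}k(y,z)\,dz+v(y)\{P(0)-P(y)\}\le C\theta W/r.$$
To verify this bound, use Taylor's formula and (9) for $|z-y|\le r/8$, and the growth of $P$ elsewhere. The only term not bounded in absolute value is $\kappa(y)P'(y)\int(z-y)^{-1}dz$. It is nonpositive. Indeed, if $P'(y)\ne0$ then $|y-x|\ge r/8$, so $\mathcal X$ can truncate the range of integration only on the side away from $x$.

Collecting terms, and using $\int\phi\le\int_{B(x,r)}\phi+2\rho\theta W$, we get
$$c\int_{B(x,r)}\phi\le\{C\theta+o(1)\}\Big(\int_{B(x,r)}\phi+2\rho\theta W\Big)+\frac rW\,\Omega^{1.6}.$$
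Here $c$ and $C$ do not depend on $\theta$ or $\eta$. For small $\theta$, it follows that $\int_{B(x,r)}\phi<\rho\theta W$.

If $h(y)>u-\theta W$ at some $y\in B(x,r/16)\cap\mathcal X_\rho$, then $\phi=\theta W$ on $[y,y+\rho]$, which is a contradiction. So the upper bound $u$ can be lowered by $\theta W$.

In the other case, $h\ge u-W/2$ on at least half of the set. Use the barrier $-P$ and
$$\phi=-\min\{(u-W+3\theta W-P-h)_+,\ \theta W\}.$$
The same estimates apply to $|\phi|$. With $[y-\rho,y]$ in the last step, they raise the lower bound by $\theta W$. This completes the induction. For a small $\gamma$ determined by $\theta$, we conclude that
$$\operatorname{osc}\{h;\ B(x,2\Omega^{1+\gamma})\cap\mathcal X_\rho\}\le l/10. \tag{22}$$

*Step 2: long intervals.* Let $y\in B(x,5l)$. By (20), (22) and $\rho\Omega^2\le l^3$, we have $\omega_{h^*}(y,D)\le Cl$ for $l\le D\le\Omega^{1+\gamma}$. For larger $D$, it is at most $C(\Omega+D^{1/4})$.

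A regular $e\ni y$ with $l<d_e\le\Omega^{1+\gamma}$ has $\nabla_eh\ge-l/10-2\rho\ge-d_e/2$. For longer $e$, the same conclusion follows from (20). So (17) applies and gives
$$|R_l+J_{>l}|\preceq l\quad\text{on }B(x,5l)\cap\mathcal X_\rho .$$

On all of $B(x,5l)$ we have $|Z_{\le l}|\preceq l$ by (12). The oscillations of $Z$ and $\nu S$ there are $\preceq l$. The derivative of $\Phi_{>l}h^*$ at $y$ is bounded by $\int_{|z-y|>l}|h^*(z)-h^*(y)|k\,dz+v(y)|h^*(y)|$. By the bounds on $\omega_{h^*}$, its integral over $B(x,5l)$ is at most $Cl$. Hence the oscillation of $R_l$ on $B(x,5l)$ is $\preceq l$.

*Step 3: short intervals.* Choose a segment $I$ of length $l$ whose $l$-neighborhood $I^+$ lies in $B(x,5l)\cap\mathcal X_\rho$. By (22), $dH(I)\ge l/2$ and $dH(I^+)\le4l$. By (12), $\sum_{e\subset I^+}m_e\preceq l^2$.

We have $\int_IJ\,dH=0$, while (4) gives $\int_IJ_{\le l}\,dH\le\sum_{e\subset I^+}m_e$. So $-J_{>l}\preceq l$ at some point of $I$.

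For the opposite bound, use the weak-type maximal inequality for the measure $dH$ on $I^+$. It gives a set $I'\subset I$ of measure at least $l/2$ such that $\nabla_eH\le16d_e$ for every $e\subset I^+$ meeting $I'$. By (4), $\int_{I'}J_{\le l}\,dy\ge-17\sum_{e\subset I^+}m_e$. Since $J\le0$, we get $J_{>l}\preceq l$ at some point of $I$.

With Step 2, this shows that $|R_l|\preceq l$ on $B(x,5l)$, and $|J_{>l}|\preceq l$ on $B(x,5l)\cap\mathcal X_\rho$.

Finally, $R=R_l+\Phi_{\le l}h^*-Z_{\le l}$. Let $f=(h^*-h_1)1_{B(x,2l)}$, where $h_1$ is a value of $h$ on $I$. Then $\|f\|_2\le Cl^{3/2}$. On $B(x,l)$ we have $\Phi_{\le l}h^*=\Phi f-\Phi_{>l}f$, and $|\Phi_{>l}f|\le C\|f\|_1/l$. Lemma 3(a) now gives $\|R\|_{L^2(B(x,l))}\preceq l^{3/2}$. ∎

LEMMA 7: *The sets $A_\pm$ can be chosen so that $\max(\|h^*\|_\infty,|\nu|)\le N^{2\epsilon}$.*

*Proof.* Suppose $\mathcal H(\Omega)$ holds with $N^\epsilon\le\Omega\le N^{0.9}$. By Lemma 5, Lemma 6 applies at every $x$ with $\Omega_1=2\Omega^{1+3\eta}$. So the root mean square of $R$ is $O(\Omega_1^{1-\gamma/2})$ on every segment of length at least $l$. By (18) and (11), $R(x_{\min})$ and $\|Z\|_\infty$ obey the same bound. By (19) and Lemma 3(a), so does $\nu$.

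Now apply (16) and Lemma 3(b), taking $\mathcal L\phi$ to be the uniform density on a segment of length $l$. The average of $h^*$ on this segment is $O(\Omega_1^{1-\gamma/2}\log^2N)$. By monotonicity, $h^*(y)$ is at most its average on $[y,y+l]$ plus $l$, and at least its average on $[y-l,y]$ minus $l$. Hence $\mathcal H(\Omega^{1-\gamma/4})$ holds.

Starting from Lemma 4, a bounded number of repetitions gives $\mathcal H(N^\epsilon)$. Apply Lemma 5 once more. ∎

Fix this choice of $A_\pm$, and put $D_*(x)=\lambda(x)^{8/\eta}$. All its moments are bounded, and $D_*\le N^{0.4}$ on $\mathcal G$.

LEMMA 8: *Let $x_0\in\mathcal X_{N^{3/4}}$. For every $r\ge D_*(x_0)$,*
$$|h^*(y)-h^*(x_0)|\le r^{1/4}\qquad(y\in B(x_0,r)). \tag{23}$$
*Moreover, $\|R\|_{L^2(B(x_0,1))}\le D_*(x_0)$. If $D_*(x_0)\le D\le N^{1/2}$, then*
$$|J_{>D}|\le D^C\text{ on }B(x_0,D),\qquad|G_e|\le\{D/\min(1,d_e)\}^C\text{ for }e\subset B(x_0,D). \tag{24}$$

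*Proof.* Suppose (23) holds for all radii at least $r'$, where $r'\ge D_*(x_0)$. Then Lemma 6 applies at every $x\in B(x_0,r')$ with $\Omega=2r'^{1/4}$. We use this observation throughout.

Lemma 7 gives (23) for $r\ge N^{1/2}$. Let $D_*(x_0)\le r<N^{1/2}$, and assume (23) for all radii at least $2r$. Let $l$ be the scale in Lemma 6 for $r'=2r$. For $y\in B(x_0,r)$, let $a$ be the uniform density on $[y,y+l]$ minus the uniform density on $[x_0-l,x_0]$. Then
$$h(y)-h(x_0)\le\int h^*a+l.$$

Define $\phi_a$ by the formula in Lemma 3(c). On a dyadic annulus of radius $D\ge l$ around the support of $a$, the $L^2$ norm of $\phi_a'$ is at most $CD^{-1/2}\min(1,r/D)$. Also $\|\phi_a\|_{L^1(\mathcal X)}\le Cr\log N$, and $|\phi_a|\le CN^{-1/4}$ at and beyond the ends of $\mathcal X$. Integrating (14) gives $\|\mathcal L\phi_a-a\|_1\le CN^{-\alpha/4}\log N$. By Lemma 7, $\int h^*a=\int h^*\mathcal L\phi_a+O(1)$.

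Now use (16). The $\nu$ term and the atom at $x_{\min}$ are $O(1)$. By (11), the $Z$ term is $O(r^{2\eta})$. For each $r'\ge2r$, the root mean square of $R$ is $O(r'^{(1-\gamma/2)/4})$ on $B(x_0,r')$. For $r'=2r$, this also holds on its subsegments of length at least $l$. Summing over annuli,
$$h(y)-h(x_0)\le Cr^{(1-\gamma/2)/4}\log r\le r^{1/4}.$$
Exchanging the sides of the two segments gives the lower bound. This proves (23) by downward induction. The bound on $R$ is Lemma 6 with $\Omega=2D_*(x_0)^{1/4}$.

For (24), apply Lemma 6 with $\Omega=2D^{1/4}$. The lower bound on $G_e$ follows from (4). If $d_e>l$, so does the upper bound, because $\nabla_eH\ge d_e/2$. Together with $|J_{>l}|\le\Omega$, this bounds $J_{>D}$.

If $d_e\le l$, then by (12) the interval $e$ contains a point $z$ lying in no interval shorter than $\min(1,d_e)D^{-3}$. At this point $J_{\le l}(z)\le-J_{>l}(z)\le\Omega$. The lower bounds for the other terms of $J_{\le l}(z)$ then give the upper bound for $G_e$. ∎

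### F. Proofs of Theorem 1 and Corollary 2

By (8), the complement of $\mathcal G$ contributes negligibly to the risks. The uniform error bound follows from Lemma 7, since $\epsilon$ is arbitrary.

Use Lemma 8 on $\mathcal X_{N^{3/4}}$, Lemma 6 with $\Omega=2N^{2\epsilon}$ on the rest of $\mathcal X$, and (18). For $x_0\in N\Lambda_0(\mathcal T)$ and $r\ge1$, we obtain
$$E1_{\mathcal G}\int_{B(x_0,r)}R^2\le Cr,\qquad E1_{\mathcal G}R(x_{\min})^2\le C. \tag{25}$$
For deterministic $\phi$,
$$E\Big(\int Z\,d\phi\Big)^2=\int_{t-s>1}(\nabla\phi)^2d\mu=\mathcal E(\phi,\phi)-O(\|\phi'\|_2^2).$$
Lemma 3(a) gives $\|\phi_Q'\|_2\le CN^{-1/2}$ and $\|\phi_Q\|_\infty\le C$. So (19) gives $E\nu^2\le C$.

Let $a_x$ be the uniform density on $B(x,1/2)$, let $\phi_x=\mathcal L^{-1}a_x$, and put $U(x)=\int Z\,d\phi_x$. By Lemma 3(c),
$$EU(x)^2=\frac{\log N}{\pi^2\kappa(x)}+O(1)=\sigma^2(t)\log n+O(1). \tag{26}$$

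By Lemma 3(a), the last two terms of (16) form a linear functional of $\mathcal L\phi\in L^2$. Its norm is at most $C\{\|R\|_2+N^{1/2}|R(x_{\min})|+N^{1/2}|\nu|\}$. The function $x\mapsto\int h^*a_x-U(x)$ is a moving average of its Riesz representer, so its $L^2$ norm obeys the same bound. Also $|h(x)-\int h^*a_x|\le D_*(x)$ by (23). Therefore
$$E\int_{N\Lambda_0(\mathcal T)}\{h(x)-U(x)\}^2dx\le CN.$$
Together with (26) and $dt=dx/\{N\Lambda_0'(t)\}$, this proves Theorem 1. The constants depend only on those in the conditions, which gives uniformity.

By (23), $H$ has a jump in $[x,x+D_*(x)]$. For a large constant $C$, each of $cN$ disjoint segments of length $C$ thus contains a jump with probability at least $1/2$. This proves Corollary 2. ∎

### G. Proof of Theorem 2

Put $x_0=N\Lambda_0(t)$. The variable $U(x_0)=\sum_{d_e>1}\xi_e\nabla_e\phi_{x_0}/d_e$ is a sum over independent units. For $d_e>1$ we have $|\nabla_e\phi_{x_0}|/d_e\le\|\phi_{x_0}'\|_2\le C$. The fourth moments of the summands therefore add up to $O(\log n)$. By (26) and Lyapunov's theorem, $U(x_0)/\sqrt{\log n}\to N\{0,\sigma^2(t)\}$.

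Since $\int\phi_{x_0}dQ=\int a_{x_0}\phi_Q=O(1)$, identity (16) reduces the theorem to
$$\int R\,d\phi_{x_0}=o_p(\sqrt{\log n}).$$
The bound (25) alone gives only $O_p(\log n)$. We need cancellation between the two sides of $x_0$.

Let $M_1,M_2,M_3$ be powers of two whose logarithms are $(\log n)^{1/5}$, $(\log n)^{1/4}$ and $(\log n)^{1/3}$, up to $O(1)$. In the list $\log n,M_1,M_2,M_3,N$, each term is smaller than any fixed positive power of the next.

Let $\psi$ be smooth, odd about $x_0$, and supported in $M_3\le|y-x_0|\le N/M_3$. We require that $\psi(y)=1/(y-x_0)$ for $2M_3\le|y-x_0|\le N/(2M_3)$, and that $|\psi'(y)|\le C|y-x_0|^{-2}$. Let $\Psi$ be its compactly supported primitive. By Lemma 3(c),
$$\|\phi_{x_0}+\{\pi^2\kappa(x_0)\}^{-1}\Psi\|_{x_0,1}\le C\log M_3=o(\sqrt{\log n}).$$
By (25), it suffices to prove $\int R\psi=o_p(1)$.

*Step 1: reduction to $J_{>M_1}$.* On the support of $\psi$, write
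$$R=-J_{>M_1}+\Phi_{\le M_1}h^*-Z_{\le M_1}+\Pi_{M_1}+\text{Err}.$$
We show that the last four terms are negligible when integrated against $\psi$.

- If $D_*(y)\le M_1$, then (17) and (23) give $|\text{Err}(y)|\le C\lambda(y)^5M_1^{-1/5}$. Otherwise apply (17) at the first power of two above $D_*(y)$, and (24) to the shorter intervals. This gives $|\text{Err}(y)|\le D_*(y)^C$. Hence $E1_{\mathcal G}|\text{Err}(y)|\le CM_1^{-1/5}$.
- The variable $\int Z_{\le M_1}\psi$ has mean zero and variance at most $CM_1/M_3$.
- We have $\int\psi\,\Phi_{\le M_1}h^*=\int\{h^*-h^*(x_0)\}\mathcal L_{\le M_1}\Psi$, where the kernel of $\mathcal L$ is truncated at $M_1$. The last factor vanishes for $|y-x_0|<M_3/2$. By (9), it is at most $CM_1|y-x_0|^{-2}+C(M_1/N)^\alpha|y-x_0|^{-1}$ in absolute value. Lemmas 7 and 8 show that the integral is $o_p(1)$.
- The integral $\int\Pi_{M_1}\psi$ is the sum of $\pi_e\nabla_e\Psi$ over exceptional $e$. Only those with an endpoint in $B(x_0,N/M_3)$ contribute. They have $\nabla_eH\ge d_e\ge cN$, so $|\pi_e|\le Cm_eH(x_{\max})/n$ by convexity. By (10), their $m_e$ add up to $O_p(N/M_3)$. By (8), the integral is $O_p(\log^3n/M_3)$.

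By (24), $|J_{>M_1}(y)|\le\{M_1+D_*(y)\}^C$ on $\mathcal G$. Let $\tilde J$ be $1_{\mathcal G}J_{>M_1}$ truncated at $\pm M_1^{C_1}$. For a large constant $C_1$, the expected truncation error is $O(1/M_1)$. Let $\bar J(y)$ be the average of $\tilde J$ over $(y,y+M_2^{0.4}]$. Since $\int|\psi'|\le C/M_3$, it remains to prove
$$\int\bar J\psi=o_p(1). \tag{27}$$

We also need that $J_{>D}$ varies slowly. Let $\delta>0$ be a small constant, $D\in\{M_1,M_2\}$ and $|z-x_0|\le2N/M_3$. On $\mathcal G$, if $D_*(z)\le D^\delta$, then
$$\operatorname{osc}\{J_{>D};B(z,D^{0.4})\}\le D^{-0.09}. \tag{28}$$
Indeed, only intervals with an endpoint in this ball matter. By (10), their terms $\xi_e/d_e$ contribute at most $C\lambda(z)D^{0.4-1/2+\eta}$. For regular intervals, (23) gives $|\pi_e|\le Cm_ed_e^{-7/4}$, and these terms contribute at most $C\lambda(z)D^{0.4-3/4+\eta}$. By (10), there are at most $N^{0.6}$ exceptional intervals among them, each with $|\pi_e|\le N^{-0.9}$. The terms $\nu/n$ contribute $O(N^{-1/2})$.

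*Step 2: the local data are nearly stationary.* Let $\mathcal W_y$ be the collection of observed intervals inside $B(y,2M_2)$, translated by $-y$ and marked with their increments $Y_e$. Consider two disjoint windows centered in $B(x_0,N/M_3)$.

A unit contributes to these windows with probability $O(M_2^2/n)$. By (C1), it contributes more than one interval with probability $O(M_2^3/N^3)$. By (C2) and (C3), the intensity of intervals is constant up to $O(M_3^{-\alpha})$. The law of a mark depends only on the length of its interval.

The standard Poisson coupling now shows that $(\mathcal W_y,\mathcal W_{y'})$ is within $M_3^{-\alpha/2}$, in total variation, of two independent copies of one marked Poisson process. The law of this process does not depend on $y$ or $y'$.

*Step 3: the local data determine $\bar J$.* Fix $y$ in the support of $\psi$. Construct a second data set with the same law, marked by primes, such that $\mathcal W'_{x_0}=\mathcal W_y$ except with probability $2M_3^{-\alpha/2}$. Take it conditionally independent of the first data set given $\mathcal W'_{x_0}$. We claim that
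$$E|\bar J(y)-\bar J'(x_0)|\le CM_1^{-0.09}. \tag{29}$$

Translate the primed coordinates so that the windows coincide, and put $I=(y,y+M_2^{0.4}]$. Outside an event of probability $O(M_2^{-\delta})$, all of the following hold:

- the two windows agree, and $\mathcal G$ and $\mathcal G'$ occur;
- $D_*$ and $D'_*$ are at most $M_2^\delta$ throughout the window;
- no interval shorter than $M_2^{-\delta}$ contains an endpoint of $I$.

The terms $(\nu-\nu')/n$ contribute $O(1/N)$ below, and we omit them. The two sets of KKT conditions give
$$\int_I(J-J')\,d(H-H')\ge0. \tag{30}$$
By (23), $H-H'$ has oscillation $O(M_2^{0.1})$ and total variation $O(|I|)$ on $I$.

Let $z$ be an endpoint of $I$. Use (24) for intervals of length $O(M_2^\delta)$, and $|G_e-G'_e|\le Cm_ed_e^{-7/4}$ for longer ones. This gives
$$\sum_{e\ni z,\ d_e\le M_2}|G_e-G'_e|+|J(z)|+|J'(z)|\le M_2^{0.26}.$$
In particular, $|J_{>M_2}-J'_{>M_2}|(z)\le M_2^{0.26}$. Together with (28), this shows that the intervals not contained in $I$ contribute at most $CM_2^{0.36}$ to (30). Each $e\subset I$ contributes $-|\nabla_e(H-H')||G_e-G'_e|$, because $g_e$ is decreasing. Hence
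$$\sum_{e\subset I}|\nabla_e(H-H')|\,|G_e-G'_e|\le C|I|M_2^{-0.04}. \tag{31}$$

Now choose $z$ uniformly in $I$. Except with a probability that is $O(M_1^{-p})$ for every $p$, the following also hold:

- $B(z,2M_1)\subset I$, and it contains no interval shorter than $M_2^{-\delta}$;
- the intervals inside this ball contribute at most $M_2^{-0.02}$ to (31);
- $D_*(z)$ and $D'_*(z)$ are at most $M_1^\delta$.

For $e$ inside the ball, (24) gives $|G_e|,|G'_e|\le M_2^{C\delta}$. Since $g_e'(b)\le-b^{-2}$, both $\nabla_eH$ and $\nabla_eH'$ are at least $M_2^{-C\delta}$. So $g_e$ has Lipschitz constant at most $M_2^{C\delta}$ between these two values, and $|G_e-G'_e|^2\le M_2^{C\delta-0.02}$. For small $\delta$, it follows that
$$|J_{\le M_1}-J'_{\le M_1}|\le M_2^{-0.005}\quad\text{on }B(z,M_1).$$

By (23), both $H$ and $H'$ have a jump in $B(z,M_1^{0.4})$. At a jump of $H$ we have $J-J'\ge0$, and at a jump of $H'$ we have $J-J'\le0$. With (28), this gives $|J_{>M_1}-J'_{>M_1}|(z)\le CM_1^{-0.09}$. Since $|\tilde J|\le M_1^{C_1}$, the excluded events are negligible, and (29) follows.

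*Step 4: cancellation.* Define $F$ by $F(\mathcal W'_{x_0})=E\{\bar J'(x_0)\mid\mathcal W'_{x_0}\}$, with $|F|\le M_1^{C_1}$. This function does not depend on $y$. By (29), conditional independence and Jensen's inequality,
$$E|\bar J(y)-F(\mathcal W_y)|\le CM_1^{-0.09}.$$
As $\int|\psi|\le C\log n$, we may replace $\bar J(y)$ by $F(\mathcal W_y)$ in (27).

By Step 2, $E\{F(\mathcal W_y)F(\mathcal W_{y'})\}$ equals a constant up to $O(M_1^{2C_1}M_3^{-\alpha/2})$ whenever $|y-y'|>4M_2$. Since $\int\psi=0$,
$$E\Big\{\int F(\mathcal W_y)\psi(y)\,dy\Big\}^2\le CM_1^{2C_1}\big(M_3^{-\alpha/2}\log^2n+M_2/M_3\big)\longrightarrow0.$$
This proves (27) and the theorem. ∎

### H. Proof of Theorem 3

Return to the original clock, and map $[\tau_0,\tau_1]$ affinely onto $[0,1]$. This leaves $\kappa$ unchanged. Fix a small $\epsilon>0$ and $\delta'\in(0,\delta)$, and let $m=\lfloor n^{(1-2\epsilon)/(2+2\alpha)}\rfloor$. Consider
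$$\Lambda=\Lambda_0+f,\qquad f(s)=\sum_{j=1}^m\theta_j\cos(j\pi s).$$

First let the $\theta_j$ be independent $N(0,n^{\epsilon-1}/j)$, and let $\|\cdot\|$ be the $C^{1,\alpha}$ norm. The Gaussian maximal inequality and Bernstein's inequality for trigonometric polynomials give
$$E\|f\|\le Cn^{(\epsilon-1)/2}m^{1+\alpha}\sqrt{\log n}\longrightarrow0.$$
Multiply the Gaussian density by $(1-\|f\|/\delta')_+^2$ and normalize. The normalizing constant tends to one, and the resulting prior $\varpi$ is supported in $\mathcal F_{\delta'}$.

For an interior point $t$, take the direction $\phi(s)=\sum_{j\le m}j^{-1}\cos(j\pi t)\cos(j\pi s)$. Let $\mathcal I_\Lambda(\phi)$ be the Fisher information of one unit in this direction. By the van Trees inequality (Gill and Levit, 1995), the Bayes risk of any estimator of $\Lambda(t)$ is at least
$$\frac{\phi(t)^2}{nE_\varpi\mathcal I_\Lambda(\phi)+E_\varpi(\partial_\phi\log\varpi)^2}.$$
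The second term in the denominator is at most $Cn^{1-\epsilon}\log n+Cm^{2+2\alpha}/\delta'^2=o(n)$. Furthermore,
$$\phi(t)=\tfrac12\log m+O(1),\qquad\int\phi\,\mathcal L_*\phi=\tfrac{\pi^2}4\log m+O(1).$$

Uniformly in $m$, $\phi$ is bounded in $L^2$, and $\phi$ and $\phi'$ are bounded outside any neighborhood of $t$. Thus only intervals inside that neighborhood contribute to $\mathcal I_\Lambda(\phi)$ at order $\log m$. The kernel of $\mathcal L_*$ dominates $(x-y)^{-2}$, so
$$\mathcal I_\Lambda(\phi)\le\{1+C\delta'+o(1)\}\,\kappa\,\frac{\pi^2}4\log m,\qquad\kappa=\frac{\iota\,w(t,t)}{\Lambda_0'(t)^2}.$$
The Bayes risk at $t$ is therefore at least
$$\frac{1-2\epsilon+o(1)}{(1+\alpha)(1+C\delta')}\,\sigma^2(t)\,\frac{\log n}n.$$
Integrate over $\mathcal T$, apply Fatou's lemma, and let $\epsilon$ and $\delta'$ tend to zero. ∎
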